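\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{setspace}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[lem]{Example}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Sampling Markov equivalence classes without sparsity]{Large-sample posterior sampling of Markov equivalence classes without sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a Metropolis--Hastings chain on the Markov equivalence classes of DAGs with $p$ vertices. We bound its mixing time when the data are faithful to a DAG $G$ and the sample is large enough that the posterior ranks every single-edge change correctly by a factor $e^{12p}$. No sparsity is assumed. The mixing time is at most a fixed polynomial in $p$ times one binomial coefficient read from the essential graph of $G$. This coefficient has mean $O(p)$ for a uniformly random DAG, for a uniformly random class, and under many other distributions. The same argument learns the class from exact conditional independence tests. Over DAGs with in-degree at most $k$ whose essential graphs have undirected cliques of size at most $s$, the worst-case number of tests is $\max_{t\le s}\binom{k+1}{t}$, up to a fixed polynomial factor in $p$. So is the best worst-case large-sample mixing time of a Metropolis--Hastings chain whose proposals do not depend on the data.

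Keywords: graphical Markov model; MCMC algorithm; mixing time; causal discovery
\end{abstract}

\maketitle

\section{Introduction}

A {\em Bayesian network} describes a joint distribution by a directed acyclic graph (DAG) on the variables, each variable being independent of its non-descendants given its parents. DAGs that impose the same independences are {\em Markov equivalent}. One approach to Bayesian model selection puts a posterior distribution on the equivalence classes and explores it with a Markov chain~\cite{MAPV,ZC}. Chains with uniform targets were studied by He, Jia, and Yu~\cite{HJY} and by Bernstein and Tetali~\cite{BT}. The latter describe an edge flip walk inside one class through permutohedra attached to maximal cliques, and find that a binomial coefficient obstructs its mixing. They also count DAGs by their reachability posets, to estimate how much model selection can gain from working with classes. Uniform sampling inside a class is now known to take polynomial time~\cite{WBL}, and the ratio of classes to DAGs is known to have a positive limit~\cite{SS}. Here we turn to the posterior, and ask how long a chain needs to find the true class when that class may be dense.

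All graphs have vertex set $V$, with $|V|=p\ge2$. For a DAG $H$, let $[H]$ be its class, $\pa_H(y)$ the set of parents of $y$, and $\fa_H(y)=\pa_H(y)\cup\{y\}$. A {\em $v$-structure} is an induced subgraph $x\to z\leftarrow y$. Two DAGs are equivalent exactly when their adjacencies and $v$-structures agree~\cite{VP}. An edge $y\to r$ is {\em covered} if $\pa_H(r)=\fa_H(y)$. Reversing a covered edge, which we call a {\em flip}, preserves the class~\cite{C95}.

The {\em essential graph} of a class directs the edges on whose orientation all members agree and leaves the others undirected. The connected components of its undirected part, including single vertices, are the {\em chain components}. We use the following facts from~\cite{AMP,C02}. Each chain component $U$ induces an undirected chordal graph. All vertices of $U$ receive their directed edges from the same set $W(U)$. The parent sets of $y\in U$ in members of the class are exactly the sets $W(U)\cup C$, where $y\notin C$ and $C\cup\{y\}$ is a clique of $U$. Maximal cliques can be found in a single member by following covered edges.

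\begin{prop}\label{clique}
Let $y=r_0\to r_1\to\dots\to r_t$, with $t\ge0$, be a path of covered edges in $H$ such that no covered edge leaves $r_t$. Let $U$ be the chain component of $y$ in $[H]$. Then $K=\fa_H(r_t)\cap U$ is a maximal clique of $U$ containing the path, and $\pa_H(y)=W(U)\cup(K\setminus\{r_0,\dots,r_t\})$.
\end{prop}
\begin{proof}
Covered edges can be flipped, so the path lies in $U$. Since $\fa_H(r_t)=\pa_H(y)\cup\{r_0,\dots,r_t\}$, only maximality needs proof. Suppose some $u\in U\setminus K$ is adjacent to all of $K$, and take the first such $u$ in a topological order of $H$. It is not a parent of $r_t$, so it follows $r_t$, and $K\subseteq\pa_H(u)$. The parents of $u$ in $U$ form a clique, so one outside $K$ would contradict the choice of $u$. Thus $\pa_H(u)=W(U)\cup K$, and $r_t\to u$ is covered, a contradiction.
\end{proof}

Let $\omega(U)$ be the size of a largest clique of $U$. Our bounds are in terms of
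\[
B(G)=\max_U\binom{|W(U)|+\omega(U)}{\omega(U)},
\]
where $U$ ranges over the chain components of $[G]$ for which $W(U)$ contains two non-adjacent vertices. If there are none, $B(G)=1$. Let $s(G)$ be the maximum of $\omega(U)$ over all chain components. If $G$ has in-degrees at most $k$, then $|W(U)|+\omega(U)\le k+1$. If also $s(G)\le s$, then
\begin{equation}\label{b}
B(G)\le b(k,s):=\max_{0\le t\le s}\binom{k+1}{t}\le\min\{2^{k+1},(k+1)^s\}.
\end{equation}

Four sections follow. Section~\ref{flips} proves the combinatorial result on which the upper bounds rest. It sharpens Chickering's theorem (formerly Meek's conjecture) by locating a removable edge within a list of length $p^4B(G)$. Section~\ref{walk} defines the chain and analyzes it under one hypothesis: the posterior ranks each single-edge change in agreement with the independences of $G$, by a factor $e^{12p}$. We verify this for penalized likelihoods of large Gaussian samples faithful to $G$. The chain then mixes in $O(p^6B(G))$ steps from the complete graph, and a version that proposes deletions less often mixes in $O(p^{12}B(G))$ steps from every start. Neither bound grows with the sample size. Section~\ref{lower} gives an algorithm using exact independence tests. It also shows that $b(k,s)$ is unavoidable in the worst case, both for such algorithms and for Metropolis--Hastings chains with data-independent proposals. Section~\ref{posets} uses reachability posets to show that $B(G)$ has mean $O(p)$ under every distribution that favors a transitively redundant edge by at most a constant factor.

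The closest mixing result is due to Zhou and Chang~\cite{ZC}. They prove rapid mixing on classes of DAGs whose degrees grow at most logarithmically in $p$. Their theorem allows far fewer observations than variables, which ours does not. In both settings the hypotheses force the posterior to concentrate on the true class. Among search algorithms, that of Chickering and Meek~\cite{CM} uses $p^{w+O(1)}$ score evaluations, where $w$ bounds the size of a clique of common children of two non-adjacent vertices. The idea of generating deletions from nearly maximal cliques is theirs. One always has $B(G)\le p^w$, and $w$ can be linear in $p$ while $B(G)\le p$. For independence tests, Mokhtarian et al.~\cite{MAGK} obtain a bound of $2^k$ times a polynomial. Franquesa Mon\'es, Zhang, and Uhler~\cite{FZU} obtain $p^{O(s)}$, with a lower bound of $2^{\Omega(s)}$. By \eqref{b}, our bound implies both of these upper bounds up to a polynomial factor, and Section~\ref{lower} closes the worst-case gap between $p^{O(s)}$ and $2^{\Omega(s)}$.

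\section{Edge Flips and Independence Maps}\label{flips}

Fix a DAG $G$, and write $X\perp Y\mid S$ for $d$-separation in $G$. Let $\An(A)$ consist of $A$ and its ancestors in $G$. The {\em moral graph} of a DAG is formed by joining any two parents of a common child and forgetting directions. Then $X\perp Y\mid S$ holds exactly when $S$ separates $X$ from $Y$ in the moral graph of $G[\An(X\cup Y\cup S)]$. This relation satisfies the graphoid axioms, including weak union, contraction and intersection. It holds for sets $X,Y$ exactly when it holds for each pair of their elements. See~\cite{Lau,Pearl}.

A DAG $H$, or its class, is an {\em I-map} if all its $d$-separations hold in $G$. Given a topological order of $H$, let $\pre(y)$ be the set of vertices before $y$. By a theorem of Verma and Pearl (see~\cite[Section 3.3]{Pearl}), $H$ is an I-map if and only if
\begin{equation}\label{ordered}
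y\perp \pre(y)\setminus\pa_H(y)\mid\pa_H(y)\quad\text{for all }y.
\end{equation}
For $y\notin A$, put $\partial(y,A)=\{x\in A: x\not\perp y\mid A\setminus\{x\}\}$. By weak union and intersection, the condition at $y$ in \eqref{ordered} is equivalent to $\pa_H(y)\supseteq\partial(y,\pre(y))$.

Our moves are the operators of greedy equivalence search~\cite{C02}, which are also used for sampling in~\cite{ZC,SW}. Let $x\ne y$ and $S\subseteq V\setminus\{x,y\}$.
\begin{itemize}
\item The {\em insertion} $(x,y,S)$ is available at a class $\cC$ if some $H\in\cC$ has $\pa_H(y)=S$, has $x,y$ non-adjacent, and stays acyclic when $x\to y$ is added.
\item The {\em deletion} $(x,y,S)$ is available if some $H\in\cC$ has $\pa_H(y)=S\cup\{x\}$. It removes $x\to y$.
\end{itemize}
A move leads to the class of the modified DAG. This class does not depend on the choice of $H$. Availability and the new essential graph can be computed in polynomial time~\cite{C02}. The insertion and deletion with the same triple are inverse to each other.

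\begin{defn}
An insertion $(x,y,S)$ is {\em correct} if $x\not\perp y\mid S$, and a deletion is {\em correct} if $x\perp y\mid S$. Write the parent set of $y$ before the move as $W(U)\cup C$, with $U$ the chain component of $y$ and $C\subseteq U$. The {\em cost} of the move is the minimum of $\binom{|K|-1}{|C|}$ over maximal cliques $K$ of $U$ containing $C\cup\{y\}$.
\end{defn}

Exactly one of a move and its inverse is correct. The cost depends only on the move and the current class, so it can be computed without knowing $G$.

\begin{prop}\label{basic}
At an I-map, no insertion is correct and every correct deletion leads to an I-map. At $[G]$, no move is correct.
\end{prop}
\begin{proof}
If $x\to y$ can be inserted in $H$, then some topological order of $H$ has $x$ before $y$, and \eqref{ordered} gives $x\perp y\mid S$. A correct deletion preserves \eqref{ordered}, by contraction. Finally, vertices adjacent in $G$ are never $d$-separated.
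\end{proof}

\begin{prop}\label{insert}
Every class that is not an I-map has a correct insertion of cost $1$.
\end{prop}
\begin{proof}
Since \eqref{ordered} fails, there are a member $H$, a topological order, a vertex $y$, and $x\in\pre(y)\setminus\pa_H(y)$ with $x\not\perp y\mid\pa_H(y)$. Choose all of these so that $S=\pa_H(y)$ is as large as possible. The insertion $(x,y,S)$ is available and correct.

Suppose an edge $y\to r$ is covered. We can move $r$ to the position just after $y$ in the order. Maximality of $|S|$ gives $x\perp r\mid S\cup\{y\}$. After flipping the edge and exchanging $y$ with $r$, it also gives $x\perp y\mid S\cup\{r\}$. Intersection now yields $x\perp\{y,r\}\mid S$, a contradiction. So no covered edge leaves $y$, and Proposition~\ref{clique} with $t=0$ shows that the cost is $1$.
\end{proof}

Chickering~\cite{C02} proved that every I-map other than $[G]$ has a correct deletion. We need one of small cost. As in~\cite{C02,CM}, the proof sets aside sinks on which the two DAGs agree. As in~\cite{SWU,LAR}, it works with topological orders. The main step is to push a sink of what remains of $G$ toward the end of the order.

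\begin{lem}\label{push}
Let $\cC\ne[G]$ be an I-map. There are $H\in\cC$ and an edge $x\to y$ of $H$ such that
\begin{enumerate}
\item $x\perp y\mid\pa_H(y)\setminus\{x\}$, and
\item $\pa_H(r)=\pa_G(r)$ for every $r\neq y$ reachable from $y$ along covered edges of $H$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider pairs consisting of a member $H\in\cC$ and a topological order of $H$. Call a final segment $Z$ of the order {\em settled} if $\pa_H(z)=\pa_G(z)$ for all $z\in Z$ and $\An(V\setminus Z)=V\setminus Z$. The empty segment is settled. Fix a set $Z$ of maximum size that is settled for some pair, and call a pair {\em admissible} if $Z$ is a settled final segment for it. Since $G\notin\cC$, the set $Y=V\setminus Z$ is non-empty. Let $M$ be the moral graph of $G[Y]$.

In an admissible pair, call $y\in Y$ {\em late} if $\An(\pre(y)\cup\{y\})=Y$. The late vertices form a non-empty final segment of $Y$. For late $y$, the moral graph criterion says that
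\begin{equation}\label{boundary}
\partial(y,\pre(y))=\{x\in\pre(y): x\text{ has an $M$-neighbor in the component of $y$ in }M-\pre(y)\}.
\end{equation}
Call a parent $x$ of $y$ in $H$ {\em superfluous} if $x\notin\partial(y,\pre(y))$.

We claim that in some admissible pair a late vertex has a superfluous parent. Suppose not, so that $\pa_H(y)=\partial(y,\pre(y))$ for every late $y$ in every admissible pair. Choose an admissible pair whose first late vertex $v$ has the largest possible position, and put $A=\pre(v)$. Since $v$ is the first late vertex, $v\notin\An(A)$. A child of $v$ in $G$ therefore lies neither in $\An(A)$ nor in $\An(\{v\})$, and the union of these sets is $Y$. So $v$ is a sink of $G[Y]$. Its neighbors in $M$ are exactly $\pa_G(v)$, and they form a clique of $M$.

If $v$ is the last vertex of $Y$, then \eqref{boundary} gives $\pa_H(v)=\pa_G(v)$. This makes $Z\cup\{v\}$ settled, contrary to the choice of $Z$. So $v$ is followed immediately by a vertex $c\in Y$, which is also late.

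Suppose $v\to c$ is an edge of $H$. By \eqref{boundary} for $c$, the vertices $v$ and $c$ lie in one component $\Gamma$ of $M-A$. Because the neighbors of $v$ form a clique, $\Gamma\setminus\{v\}$ is connected. For the same reason, each neighbor of $v$ in $A$ has a neighbor in $\Gamma\setminus\{v\}$. Thus $\Gamma$ and $\Gamma\setminus\{v\}$ have the same neighbors in $A$. By \eqref{boundary}, $\pa_H(c)=\fa_H(v)$, so the edge is covered.

We may therefore exchange $v$ and $c$ in the order, flipping the edge between them if there is one. The new pair is admissible. As $v$ is a sink of $G[Y]$, we have $v\notin\An(A\cup\{c\})$. So $v$ is still the first late vertex, and its position has increased. This contradiction proves the claim.

Now choose an admissible pair and a late vertex $y$ with a superfluous parent $x$ so that $|\pa_H(y)|$ is as large as possible. The set $\pa_H(y)\setminus\{x\}$ contains $\partial(y,\pre(y))$, which gives (1). Suppose $y\to r$ is covered with $r\in Y$. Move $r$ to the position just after $y$, flip the edge, and exchange $y$ with $r$. The new pair is admissible, and both $\pre(y)$ and $\pa_H(y)$ have gained $r$. So $y$ is still late, and its component in $M-\pre(y)$ can only have shrunk. By \eqref{boundary}, $x$ is still superfluous, contradicting maximality. Hence every covered edge leaving $y$ ends in $Z$. No edge of $H$ leaves the final segment $Z$, and (2) follows.
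\end{proof}

\begin{thm}\label{delete}
Every I-map $\cC\neq[G]$ has a correct deletion of cost at most $B(G)$.
\end{thm}
\begin{proof}
Take $H,x,y$ from Lemma~\ref{push}, and let $S=\pa_H(y)\setminus\{x\}$. The deletion $(x,y,S)$ is correct. Follow covered edges $y\to r_1\to\dots\to r_t$ until none leaves the last vertex. Proposition~\ref{clique} bounds the cost by $\binom{|K|-1}{t}$, for a clique $K$ with $|K|\le|\fa_H(y)|+t$. If $t=0$, the cost is $1$.

Let $t\ge1$. Each $r_i$ has the same parents in $G$ as in $H$, so $r_1\to\dots\to r_t$ is a path of covered edges in $G$. Its vertices form a clique in a chain component $U$ of $[G]$, and $t\le\omega(U)$. Moreover,
\[
\pa_G(r_1)=\fa_H(y)=S\cup\{x,y\}.
\]
The vertices $x,y$ are $d$-separated, hence non-adjacent in $G$. So $x\to r_1\leftarrow y$ is a $v$-structure of $G$ and $x,y\in W(U)$. In particular $U$ is among the components defining $B(G)$. Every vertex of $U$ is a common child of $x$ and $y$ in $G$, so $x\perp y\mid S$ forces $S\cap U=\emptyset$. Therefore $\fa_H(y)=\pa_G(r_1)=W(U)$, and the cost is at most $\binom{|W(U)|+t}{t}\le B(G)$.
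\end{proof}

\begin{example}
If $G$ has no $v$-structure, then $B(G)=1$, however large its cliques are. This includes the overlapping cliques on which the edge flip walk of~\cite{BT} is slow. If $G$ is the only member of its class, then $B(G)\le p$, however many edges it has. In general $B(G)$ is superpolynomial only if a single chain component has both many parents and a large clique.
\end{example}

\section{A Clique Walk on Essential Graphs}\label{walk}

Let $\pi$ be a positive probability distribution on all classes, and let $0<\theta\le1$. The {\em clique walk} holds with probability $1/2$. Otherwise it proceeds from the current class $\cC$ as follows.
\begin{itemize}
\item Choose uniformly one of the maximal cliques $K$ of the undirected part of the essential graph. Let $U$ be its chain component.
\item Choose uniformly an ordering of $K$, a vertex $y\in K$, and a vertex $x\in V\setminus\{y\}$. Let $C$ be the set of vertices before $y$ in the ordering, and let $P=W(U)\cup C$.
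\item If $x\in P$, propose the deletion $(x,y,P\setminus\{x\})$ with probability $\theta$. If $x\notin P$, propose the insertion $(x,y,P)$ if it is available. In all other cases hold.
\item Accept a proposed move to $\cC'$ with probability $\min\{1,\pi(\cC')q'/(\pi(\cC)q)\}$. Here $q$ is the probability of proposing this move at $\cC$, and $q'$ that of proposing its inverse at $\cC'$.
\end{itemize}
In the language of~\cite{BT}, the walk chooses one of the permutohedra and then one of its vertices, without regard to how many DAGs these choices represent. If there are $N$ maximal cliques, an available insertion has
\[
q=\frac{1}{2N(p-1)}\sum_{K\supseteq C\cup\{y\}}\frac{1}{|K|^2}\binom{|K|-1}{|C|}^{-1},
\]
and a deletion has an extra factor $\theta$. A chordal graph on $p$ vertices has $N\le p$. So a step takes polynomial time and one evaluation of a ratio of $\pi$, and a move of cost $c$ has
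\begin{equation}\label{q}
q\ge\frac{1}{2p^4c}\ \text{ for an insertion},\qquad q\ge\frac{\theta}{2p^4c}\ \text{ for a deletion}.
\end{equation}
Pairing each move with its inverse shows that the walk is reversible for $\pi$. It is irreducible because deletions lead to the empty graph.

\begin{defn}
The distribution $\pi$ has {\em margin} $L$ for $G$ if every correct move multiplies $\pi$ by at least $e^L$.
\end{defn}

This is a quantitative form of local consistency~\cite{C02}. Call a distribution {\em faithful} to $G$ if its conditional independences are exactly the $d$-separations of $G$. Given $n$ independent observations of a centered non-degenerate Gaussian vector, let $\ell(\cC)$ be the maximized log-likelihood of $\cC$ and $e(\cC)$ its number of edges. Put
\[
\pi_\kappa(\cC)\propto\exp\big(\ell(\cC)-\kappa\, e(\cC)\big).
\]
The choice $\kappa=\frac12\log n$ is the {\em BIC posterior}, and a larger $\kappa$ corresponds to a prior penalty on edges.

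\begin{prop}\label{gauss}
There is an absolute constant $c_0$ with the following property. Suppose the Gaussian distribution is faithful to $G$, and all its non-zero partial correlations have absolute value at least $\tau\in(0,1]$. If $c_0p\le\kappa\le n\tau^2/c_0$, then $\pi_\kappa$ has margin $12p$ with probability at least $1-e^{-\kappa/c_0}$. In particular, the BIC posterior has margin $12p$ with probability tending to $1$ as $n\to\infty$.
\end{prop}
\begin{proof}
The insertion $(x,y,S)$ raises $\ell$ by $-\frac n2\log(1-\hat\rho^2)$, where $\hat\rho$ is the sample partial correlation of $x,y$ given $S$. Let $\rho$ be its population value. Then $\hat\rho$ is distributed as the sample correlation of $n-|S|\ge n/2$ Gaussian pairs with correlation $\rho$~\cite{Fisher}. Bernstein's inequality for the three sample second moments gives $\Pr(|\hat\rho-\rho|>\delta)\le6e^{-an\delta^2}$ for $0<\delta\le1$, with $a>0$ absolute.

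Take $\delta^2=\kappa/(2n)$ and $c_0=\max\{24,10/a\}$, so that $\delta\le\tau/2$. All triples satisfy $|\hat\rho-\rho|\le\delta$, except with probability at most $6p^22^pe^{-a\kappa/2}\le e^{-\kappa/c_0}$. On this event the increase in $\ell$ is at most $n\delta^2=\kappa/2$ when $\rho=0$, and at least $n\tau^2/8\ge3\kappa/2$ otherwise. The margin is thus at least $\kappa/2\ge12p$.
\end{proof}

A margin does not by itself make these moves mix rapidly. The way they are proposed matters.

\begin{example}
Order the vertices, and include each forward edge in $G$ independently with probability $1/2$. With probability tending to $1$, every pair $x,y$ has at least $p/5$ common neighbors. A set that $d$-separates $x,y$ must omit their common children and contain their other common neighbors. So at most a fraction $2^{-p/5}$ of the moves at the complete graph are correct. Under margin $12p$, a Metropolis--Hastings chain that proposes available moves uniformly stays there for $2^{\Omega(p)}$ steps in expectation. In contrast, Section~\ref{posets} shows that $B(G)$ has mean $O(p)$ here.
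\end{example}

\begin{thm}\label{main}
Let $G$ be any DAG, let $\pi$ have margin $12p$ for $G$, and let $1/(8p^6)\le\theta\le1$. Put $T=\lceil32p^6B(G)/\theta\rceil$.
\begin{enumerate}
\item The clique walk has spectral gap $\Gap\ge\theta/(8p^4B(G))$.
\item From any I-map, in particular from the complete graph, the walk is within total variation distance $1/4$ of $\pi$ after $T$ steps.
\item If $\theta=1/(8p^6)$, this holds from every class. The mixing time is then at most $256\,p^{12}B(G)$.
\end{enumerate}
\end{thm}
\begin{proof}
Every cost is at most $2^{p-1}$. By \eqref{q}, every available move is proposed with probability at least $\theta p^{-4}2^{-p}\ge e^{-12p}$. So correct moves are always accepted. An incorrect move is made with probability at most $q'\pi(\cC')/\pi(\cC)\le e^{-12p}$. At most $p^22^p$ moves are available at any class, so a step makes an incorrect move with probability at most
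\[
\varepsilon=p^22^pe^{-12p}.
\]
Using $B(G)\le2^p$, $\log p\le p/e$ and $p\ge2$, we have $(T+1)\varepsilon\le257p^{14}4^pe^{-12p}\le1/8$.

By Proposition~\ref{insert}, Theorem~\ref{delete} and \eqref{q}, every $\cC\ne[G]$ has a correct move, to a class $g(\cC)$, that is made with probability at least
\[
\eta=\frac{\theta}{2p^4B(G)}.
\]
Each class has at most $p^22^p$ preimages under $g$. Hence every non-negative function $h$ satisfies
\begin{equation}\label{contract}
\sum_{\cC\ne[G]}\pi(\cC)h(g(\cC))\le\varepsilon\sum_{\cC}\pi(\cC)h(\cC).
\end{equation}
Taking $h=1$ gives $\pi([G])\ge1-\varepsilon$.

Part (1) is now an instance of the unimodality principle of Zhou and Chang~\cite{ZC}, and has a short direct proof. Let $f$ be a function with $f([G])=0$, and let $\mathcal E(f)$ be its Dirichlet form. The pairs $\{\cC,g(\cC)\}$ are distinct because $g$ increases $\pi$. By \eqref{contract},
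\[
\mathbb E_\pi f^2\le2\sum_{\cC\ne[G]}\pi(\cC)\big(f(\cC)-f(g(\cC))\big)^2+2\varepsilon\,\mathbb E_\pi f^2\le\frac2\eta\,\mathcal E(f)+\frac12\,\mathbb E_\pi f^2.
\]
So $\operatorname{Var}_\pi f\le4\mathcal E(f)/\eta$. Both sides are unchanged by adding a constant to $f$, and (1) follows.

For (2) and (3), call a move {\em bad} if it is incorrect or is a deletion from a class that is not an I-map. Let $\sigma$ be the first time the walk is at $[G]$ or has made a bad move. By Proposition~\ref{basic}, the moves before any bad one are a run of insertions followed by a run of deletions among I-maps. Each run has length at most $\binom p2$. So at most $p^2$ moves occur up to time $\sigma$, and each has expected waiting time at most $1/\eta$. Markov's inequality gives $\Pr(\sigma>T)\le1/16$. An incorrect move occurs within $T$ steps with probability at most $T\varepsilon$.

It remains to bound the probability that the first bad move is a deletion from a class that is not an I-map. In (2) this is impossible. In (3), a step from such a class makes a deletion with probability at most $\theta/2$. By Proposition~\ref{insert}, it makes an insertion with probability at least $1/(2p^4)$. So the next move is a deletion with probability at most $\theta p^4$. At most $\binom p2$ such classes are visited before $\sigma$, which gives a total of at most $\theta p^6/2=1/16$.

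Outside these events the walk reaches $[G]$ and is still there at time $T$, since all moves at $[G]$ are incorrect. Its distance from $\pi$ is at most $1/16+1/16+(T+1)\varepsilon\le1/4$.
\end{proof}

\section{Independence Tests and Lower Bounds}\label{lower}

A {\em test} takes a triple $(x,y,S)$ and reports whether $x\perp y\mid S$. Under faithfulness this is an exact conditional independence test.

\begin{thm}\label{tests}
There is a deterministic algorithm that, given only $V$, finds $[G]$ for every DAG $G$ using at most $\frac12p^6B(G)+p^32^{s(G)}$ tests and polynomial time per test.
\end{thm}
\begin{proof}
Start at the complete graph. At the current class, specify deletions by a maximal clique $K$ of a chain component $U$, a vertex $y\in K$, a set $C\subseteq K\setminus\{y\}$, and $x\in W(U)\cup C$. Generate them in non-decreasing order of $\binom{|K|-1}{|C|}$. Test them until a correct one is found, apply it, and repeat. If none is correct, output the current class.

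By Proposition~\ref{basic}, the current class is always an I-map. Unless it is $[G]$, Theorem~\ref{delete} gives a success among the entries with $\binom{|K|-1}{|C|}\le B(G)$. There are at most $p$ choices for each of $K,y,x$ and $|C|$, so there are at most $p^4B(G)$ such entries. At most $\binom p2$ deletions occur. At $[G]$ every test fails, and the whole list has at most $p^32^{s(G)}$ entries.
\end{proof}

The second term pays only for verifying the answer, and verification is known to need $2^{\Omega(s(G))}$ tests~\cite{FZU}. The next construction accounts for the first term. For $2\le k<p$ and $s\ge1$, let $\mathcal G(p,k,s)$ be the set of DAGs on $V$ with in-degrees at most $k$ and $s(G)\le s$.

\begin{prop}\label{hidden}
There are a set $V_0\subseteq V$ and a random $G\in\mathcal G(p,k,s)$ such that the vertices outside $V_0$ are always isolated, $G[V_0]$ is never complete, and
\[
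\Pr(x\perp y\mid S)\le\frac{2}{b(k,s)}
\]
for all distinct $x,y\in V_0$ and all $S\subseteq V\setminus\{x,y\}$.
\end{prop}
\begin{proof}
Put $j=\lfloor k/2\rfloor$, $t=\min\{s,j\}$ and $V_0=\{1,\dots,2j+1\}$. Direct an edge from each element of $V_0$ to every larger one. Then remove the edges $i\to i+1$ for $i=t,t+2,\dots,2j-t$. In-degrees are at most $2j\le k$.

Cut $V_0$ into blocks just after each removed pair. The first block has $t+1$ vertices and one missing edge, the middle blocks are non-adjacent pairs, and the last block has $t$ vertices. Let $z$ come after the block with removed pair $i,i+1$. Then $i\to z\leftarrow i+1$ is a $v$-structure. If $u$ is another vertex of that block, an equivalent DAG with $z\to u$ would need the new $v$-structure $i\to u\leftarrow i+1$ to be acyclic. So all edges between blocks are directed in the essential graph, and undirected cliques have size at most $t$.

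Only a removed pair $i,i+1$ can be $d$-separated within $V_0$. A separating set must contain their common parents and omit their common children, so it meets $V_0$ in exactly $\{1,\dots,i-1\}$. Let $G$ be obtained by a uniformly random relabeling of $V_0$. For a fixed triple, $|S\cap V_0|$ determines $i$, and $t-1\le i-1\le2j-t-1$. The probability of $x\perp y\mid S$ is therefore at most the reciprocal of
\[
\binom{2j+1}{2}\binom{2j-1}{t-1}=\binom{t+1}{2}\binom{2j+1}{t+1}\ge\binom{2j+1}{t}\ge\frac{b(k,s)}2.
\]
The last step uses $k+1\le2j+2$ and Pascal's rule.
\end{proof}

\begin{thm}\label{sharp}
Let $2\le k<p$, $s\ge1$ and $b=b(k,s)$.
\begin{enumerate}
\item At most $p^6b$ tests suffice to find $[G]$ for every $G\in\mathcal G(p,k,s)$. Any randomized algorithm that succeeds with probability at least $1/2$ on every such $G$ makes at least $b/4-1$ tests in the worst case.
\item Fix any proposal kernel on classes that does not depend on the data. There is $G\in\mathcal G(p,k,s)$ such that, for Gaussian data faithful to $G$, the Metropolis--Hastings chain for the BIC posterior has mixing time at least $b/4$ with probability tending to $1$ as $n\to\infty$.
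\end{enumerate}
\end{thm}
\begin{proof}
The upper bound follows from Theorem~\ref{tests}, since $B(G)\le b$ and $2^{s(G)}\le\sum_{t\le s(G)}\binom{k+1}{t}\le(p+1)b$.

For the lower bound, take $G$ from Proposition~\ref{hidden} and fix the random bits of an algorithm that makes at most $m$ tests. Tests with $x$ or $y$ outside $V_0$ have known answers. Consider the run in which every other test reports dependence. The actual run differs from it with probability at most $2m/b$. The output of this fixed run can be right only if it $d$-separates some pair in $V_0$, so it is right with probability at most $2/b$. Hence $2(m+1)/b\ge1/2$.

For (2), let $\cC_0$ be the class that is complete on $V_0$ and has no other edges. It is always an I-map. Any other class with at most $e(\cC_0)$ edges has a non-adjacent pair in $V_0$, which it $d$-separates by some set. It is therefore an I-map with probability at most $2/b$. By averaging, fix $G$ so that the total probability at $\cC_0$ of proposing another I-map with at most $e(\cC_0)$ edges is at most $2/b$.

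Consistency of BIC (see~\cite{C02}) gives $\pi(\cC)/\pi(\cC_0)\to0$ in probability if $\cC$ is not an I-map or has more edges than $\cC_0$. It also gives $\pi(\cC_0)\to0$. The transition probability from $\cC_0$ to $\cC\neq\cC_0$ is at most the proposal probability, and also at most $\pi(\cC)/\pi(\cC_0)$. So a step leaves $\cC_0$ with probability at most $2/b+o(1)$. At any time up to $b/4$, the chain started at $\cC_0$ is still there with probability at least $1/2-o(1)$.
\end{proof}

Every DAG has a faithful Gaussian distribution~\cite{SGS}, so (2) is not vacuous. Its proposals need not be local. Together with Theorem~\ref{main} and Proposition~\ref{gauss}, it shows that one chain, which is told neither $k$ nor $s$, is worst-case optimal among these samplers up to a fixed polynomial on every $\mathcal G(p,k,s)$. For $k=p-1$ and fixed $s$, part (1) says that the worst-case number of tests is $p^{s+O(1)}$, with an absolute constant in the exponent.

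\section{Posets and Random DAGs}\label{posets}

Call an edge $u\to v$ a {\em shortcut} if there is another directed path from $u$ to $v$. Bernstein and Tetali~\cite{BT} count the DAGs with a given reachability poset by choosing the shortcuts freely. A chain component with a large clique and many parents forces many shortcuts to be present at once, and this makes it rare.

\begin{defn}
Let $\lambda>0$. A distribution $\mu$ on DAGs is {\em $\lambda$-tolerant} if $\mu(G)\le\lambda\,\mu(G-e)$ for every $G$ and every shortcut $e$ of $G$.
\end{defn}

\begin{example}
The uniform distribution on all DAGs is $1$-tolerant. So are the uniform distributions on DAGs with a given reachability poset, with a bound on the number of edges, or with a bound on in-degrees. Fix any DAG and keep its edges independently, with probabilities at most $\lambda/(1+\lambda)$. The resulting distribution is $\lambda$-tolerant. Mixtures of $\lambda$-tolerant distributions are $\lambda$-tolerant, so the vertices may also be relabeled at random.
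\end{example}

\begin{thm}\label{average}
For every $\lambda>0$ there is a constant $c_\lambda$ such that every $\lambda$-tolerant distribution on DAGs with $p$ vertices satisfies $\mathbb E\big[B(G)+2^{s(G)}\big]\le c_\lambda p$.
\end{thm}
\begin{proof}
For a chain component $U$ with $m=|W(U)|$ and $t=\omega(U)$, put $\beta(U)=2^t\binom{m+t}{t}$. Then $B(G)+2^{s(G)}\le2\max_U\beta(U)$. Components with $t=1$ have $\beta(U)\le2p$.

For $v\in V$ and $t\ge2$, let $\mathcal A(v,t)$ be the set of DAGs $G$ in which the chain component $U$ of $v$ has $\omega(U)=t$ and $v$ is the last vertex of a $t$-clique of $U$. That clique must be $\fa_G(v)\cap U$. List it in order as $r_1,\dots,r_t=v$. When $t=2$, require also that $r_1$ have no parent in $U$. Every component with $\omega(U)=t$ contains such a vertex $v$. For $t=2$, take a neighbor in $U$ of a source of $G[U]$.

For $G\in\mathcal A(v,t)$, define a set $X(G)$ of its edges. If $t=2$, it consists of the edges from $W(U)$ to $v$. If $t\ge3$, it consists of the edges from $W(U)$ to $r_2,\dots,r_{t-1}$ and the edges $r_i\to r_j$ with $i+2\le j\le t-1$. In both cases
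\[
|X(G)|\ge m+\binom{t-2}{2}.
\]
The edges from $W(U)$ to $r_1$ and the edges $r_i\to r_{i+1}$ lie outside $X(G)$. So the edges of any $X'\subseteq X(G)$ can be removed one at a time, each being a shortcut when it is removed. Reachability is unchanged, and $\mu(G-X')\ge\lambda^{-|X'|}\mu(G)$.

For fixed $v$ and $t$, the map $(G,X')\mapsto G-X'$ is injective. To see this, take any topological order of $G-X'$. If $t\ge3$, the set $\fa(v)$ is unchanged. Its last $t$ elements are $r_1,\dots,r_t$, and the rest form $W(U)$. If $t=2$, then $r_1$ is the last parent of $v$, and $W(U)=\pa(r_1)$. Either way $X(G)$ is determined, and with it $G$ and $X'$. Summing over all pairs, with $z=\lambda/(1+\lambda)$, gives
\[
\sum_{G\in\mathcal A(v,t)}\mu(G)\,z^{-|X(G)|}\le1.
\]

The negative binomial series gives $\binom{m+t}{t}z^m\le(1-z)^{-t-1}$. So on $\mathcal A(v,t)$,
\[
\beta(U)\le a_t\,z^{-|X(G)|},\qquad\text{where } a_t=2^t(1-z)^{-t-1}z^{\binom{t-2}{2}}.
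\]
Summing over $v$ and $t$ yields $\mathbb E\max_U\beta(U)\le2p+p\sum_{t\ge2}a_t$. The series converges because $z<1$.
\end{proof}

\begin{cor}
Let $G$ be drawn from a $\lambda$-tolerant distribution with $\lambda$ fixed, or let $[G]$ be a uniformly random class. The algorithm of Theorem~\ref{tests} always finds $[G]$ and makes $O(p^7)$ tests in expectation. If for each $G$ the target has margin $12p$, then the mixing time of the clique walk has mean $O(p^7)$ from the complete graph with $\theta=1$, and mean $O(p^{13})$ from the worst start with $\theta=1/(8p^6)$.
\end{cor}
\begin{proof}
For tolerant distributions, combine Theorems~\ref{main}, \ref{tests} and~\ref{average}. The number of classes is at least a positive constant times the number of DAGs~\cite[Theorem 1.3]{SS}. Since $B(G)+2^{s(G)}$ is non-negative and depends only on $[G]$, its average over classes is at most a constant times its average over DAGs.
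\end{proof}

\subsection{Discussion}
Within the large-sample regime, then, many edges are no obstacle to sampling or learning a class. The worst case comes from a large undirected clique with many parents, and tolerant distributions seldom produce one. The regime itself is a real restriction. Proposition~\ref{gauss} asks for order $p/\tau^2$ observations, and $\tau$ can be very small~\cite{URBY}. We prove nothing about posteriors that spread their mass over many classes. The lower bounds hold in the worst case over $\mathcal G(p,k,s)$, and we do not claim that $B(G)$ is necessary for each individual $G$. The fixed powers of $p$ have not been optimized.

\end{document}
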